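\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\SINR}{\mathrm{SINR}}
\newcommand{\Dub}{D^{\mathrm{ub}}}

\title{Pareto Optimality in Joint Power Control and Caching: A Short Proof under Joint Strict Quasi-Convexity and a Counterexample without It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a wireless heterogeneous network (HetNet), transmission delay depends on both cache contents and transmit powers. Malak, Mutlu, Zhang, and Yeh introduced a relaxation of the resulting joint problem. Their main theorem states that its Karush--Kuhn--Tucker (KKT) points are Pareto optimal, on the premise that the relaxed delays are strictly quasi-convex. Taking this premise, jointly in caches and powers, as a hypothesis, we prove the theorem by a short first-order argument that needs no convexity in the powers. The hypothesis cannot be dropped: on a network with three nodes, both the premise and the conclusion fail. The unconditional statement is therefore false.

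Without the hypothesis, we show that the KKT points are exactly the points of finite cost that are optimal in the caches and in the powers separately. We also reprove the approximation theorem for fixed powers in full. Finally, we give an exponential relaxation that is jointly convex in the caching variables and the log powers. Its KKT points minimize it globally, and they round to solutions that satisfy the same $1-1/e$ bound, with its additive offset, against every choice of caches and powers.
\end{abstract}

\begin{IEEEkeywords}
Wireless caching, power control, Pareto optimality, quasi-convexity, convex relaxation.
\end{IEEEkeywords}

\section{Introduction}
Caching and power control are two ways of reducing delay in a wireless HetNet. A cache shortens the route that an item travels. A higher power speeds up one link and, through interference, slows down the others. The best placement thus depends on the powers, and the best powers depend on the placement. Since the joint problem is not convex, it matters what can be guaranteed at a point that satisfies only first-order conditions.

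\subsection{State of the Art and Motivation}
For fixed link costs, cache placement is well understood. Femtocaching \cite{Femto} and adaptive caching networks \cite{IY} use a piecewise linear relaxation, the Goemans--Williamson inequality \cite{GW}, and pipage rounding \cite{AS} to obtain constant factor guarantees. For coverage valuations, Dughmi, Roughgarden, and Yan \cite{DRY} reach the factor $1-1/e$ by optimizing an exponential objective directly.

For fixed traffic, power control is also well understood. Ng, M\'edard, and Ozdaglar \cite{NMO} showed that transmission times are convex in the log powers at every signal-to-interference-plus-noise ratio (SINR). See \cite{PDE} for related convexity results on logarithms of rates.

Malak, Mutlu, Zhang, and Yeh \cite{MMZY} combined the two problems in a reduced-complexity formulation (RCF).\footnote{All statements about \cite{MMZY}, and all numbering, refer to the 2021 arXiv version. We have not examined the full text of the journal version \cite{MMZYj}.} Their Theorem~1 carries over the known approximation guarantee for fixed powers, and their Theorem~2 records the KKT conditions. Their Theorem~3 asserts that KKT points are Pareto optimal, and we regard it as their main result. Later work treats energy minimization under SINR constraints \cite{ZMGY}.

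The argument for Pareto optimality in \cite[App.~E]{MMZY} is adapted from Xi and Yeh \cite{XY}. It applies strict quasi-convexity along segments on which caches and powers change together. The supporting result \cite[Prop.~2]{MMZY}, however, is argued for one block of variables at a time. The argument also invokes convexity of the cost in the powers and strict convexity of the caching polytope, and neither holds in general.

\subsection{Approach and Contributions}
We cannot prove \cite[Thm.~3]{MMZY} for all networks, because in that form it is false. We prove the implication from quasi-convexity to Pareto optimality, and we determine what the KKT conditions give without quasi-convexity.

\begin{itemize}
\item {\bf A short proof of Pareto optimality.} If each request delay, or the total delay, is jointly strictly quasi-convex, then every KKT point is Pareto optimal (Theorem~\ref{pareto}). The proof rests on one observation: lowering all powers in the same proportion strictly slows every active wireless link. Using such a direction to rule out a vanishing derivative is a classical device of quasi-concave programming \cite{AE}.

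\item {\bf A counterexample to the unconditional statement.} One user and two base stations suffice (Theorem~\ref{counter}). In general, a KKT point is precisely a point of finite cost that is optimal in each block separately (Prop.~\ref{blocks}).

\item {\bf Approximation for fixed powers.} We reprove \cite[Thm.~1 and Cor.~1]{MMZY} at full strength, rounding one whole cache at a time. The scalar inequalities are the classical ones, and we claim no novelty for them.

\item {\bf A jointly convex relaxation.} Combining the exponential objective of \cite{DRY} with log powers gives a convex program. Its rounded solution satisfies the bound of \cite[Cor.~1]{MMZY}, offset included, against all powers simultaneously (Theorem~\ref{expo}).
\end{itemize}

Sect.~\ref{model} describes the model and Sect.~\ref{joint} states the results. Sect.~\ref{numerical} evaluates the counterexample, and Sect.~\ref{conc} concludes. The appendices contain the proofs, which use no result of \cite{MMZY}.

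\section{Wireless Caching Model}\label{model}
We use the model of \cite{MMZY}. There is a finite set $V$ of nodes and a finite catalog $\mathcal C$. Node $v$ has an integer cache capacity $c_v\le|\mathcal C|$, large enough for the items of which it is a designated source. The set $\mathcal D_X$ consists of the binary matrices $X=[x_{vi}]$ with $\sum_i x_{vi}\le c_v$ and with $x_{vi}=1$ whenever $v$ is a source of $i$. Its relaxation $\mathcal D_Y$ consists of the matrices with entries in $[0,1]$, with $\sum_i y_{vi}=c_v$, and with the same source constraints.

A request $r=(i,p)$ has rate $\lambda_r>0$ and follows a simple path $p=(p_1,\dots,p_{|p|})$ from a user to a source of $i$. Its $k$th hop is the response link $(p_{k+1},p_k)$. The first hop ends at a user and is wireless. Backhaul hops may be wired.

The vector $S=[s_{vu}]$ lists the powers on the wireless links. It lies in
\[
\mathcal D_S=\Big\{S\ge0:\ \sum\nolimits_u s_{vu}\le\hat s_v\ \text{for all }v\Big\},
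\]
where $\hat s_v>0$. A wireless link $\ell=(v,u)$ has
\begin{equation}\label{sinr}
\SINR_\ell(S)=\frac{G_{vu}s_{vu}}{N_u+\sum_{(j,w)\ne(v,u)}G_{ju}s_{jw}},
\end{equation}
where $N_u>0$, $G_{vu}>0$, and all gains are finite and nonnegative. Its delay is
\[
f_\ell(S)=f(\SINR_\ell(S)),\qquad f(x)=\frac1{\log_2(1+x)} .
\]
On a wired link, $f_\ell$ is a positive constant. A wireless link with zero power is \emph{silent}. We set $f(0)=\infty$ and $0\cdot\infty=0$, so a silent link costs nothing if it carries nothing.

For $r=(i,p)$ and $1\le k<|p|$, let $f_{rk}$ be the delay of the $k$th hop, and put
\[
t_{rk}(Y)=\sum_{l=1}^k y_{p_li},\qquad g_{rk}(Y)=\max\{0,1-t_{rk}(Y)\}.
\]
Table~\ref{costs} defines four costs of a request. Dropping the subscript $r$ denotes the total weighted by the rates, as in $D=\sum_r\lambda_rD_r$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l}
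{\bf Cost of request $r$} & {\bf Definition}\\ \hline
Without caching & $\Dub_r(S)=\sum_k f_{rk}(S)$\\
Original & $D^o_r(Y,S)=\sum_k f_{rk}(S)\prod_{l\le k}(1-y_{p_li})$\\
RCF & $D_r(Y,S)=\sum_k f_{rk}(S)\,g_{rk}(Y)$\\
Exponential & $H_r(Y,S)=\sum_k f_{rk}(S)\,e^{-t_{rk}(Y)}$\\ \hline
\end{tabular}
\caption{Notation. The first three costs are those of \cite{MMZY}.}
\label{costs}
\end{table}

\section{Joint Optimization of Power Control and Caching}\label{joint}
The original problem is to minimize $D^o$ on $\mathcal D_X\times\mathcal D_S$. RCF is the problem of minimizing $D$ on $\mathcal Z=\mathcal D_Y\times\mathcal D_S$. We consider the caches first, then the powers, and then both.

\subsection{Caching Optimization}
\begin{theo}\label{approx}
{\bf Approximation for fixed powers \cite[Thm.~1]{MMZY}.}
Everywhere on $\mathcal Z$,
\begin{equation}\label{chain}
D\le D^o\le H\le \tfrac1e\Dub+\big(1-\tfrac1e\big)D .
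\end{equation}
Consequently, if $Y^*$ and $Y^{**}$ minimize $D^o(\cdot,S)$ and $D(\cdot,S)$ on $\mathcal D_Y$, respectively, then
\begin{align*}
D^o(Y^*,S)&\le D^o(Y^{**},S)\\
&\le\tfrac1e\Dub(S)+\big(1-\tfrac1e\big)D^o(Y^*,S).
\end{align*}
\end{theo}

\begin{cor}\label{round}
{\bf Rounding one cache at a time.}
Let $\Dub(S)<\infty$. Any $Y\in\mathcal D_Y$ can be rounded in $|V|$ steps to an $X'\in\mathcal D_X$ with $D^o(X',S)\le D^o(Y,S)$. If $Y=Y^{**}$, then for every $X\in\mathcal D_X$,
\[
D^o(X',S)\le\tfrac1e\Dub(S)+\big(1-\tfrac1e\big)D^o(X,S).
\]
\end{cor}

\begin{proof}
Both statements are proved in Appendix~\ref{A}.
\end{proof}

The last bound is trivial when $\Dub(S)=\infty$. The proof in \cite[App.~A]{MMZY} uses $D\ge D^o$, which is the reverse of the first inequality in \eqref{chain}. Its conclusion is unaffected.

\subsection{Power Optimization}
\begin{lem}\label{logconvex}
{\bf Log-convexity at every SINR.}
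For each link $\ell$, the function $\ln f_\ell$ is convex in the logarithms of the powers. This remains true if some powers other than $s_\ell$ are held at zero.
\end{lem}

\begin{proof}
See Appendix~\ref{B}. The calculation is a variant of that in \cite{NMO}.
\end{proof}

In particular, $D$ is biconvex in $Y$ and $\ln S$ without any high-SINR assumption.

\subsection{Joint Optimization}
\paragraph{KKT conditions}
Call $\bar z=(\bar Y,\bar S)\in\mathcal Z$ a \emph{KKT point} of a cost $\Phi$ if $\Phi(\bar z)<\infty$ and
\begin{align}
\Phi(Y,\bar S)&\ge\Phi(\bar z)&&\text{for all }Y\in\mathcal D_Y,\label{K1}\\
\nabla_S\Phi(\bar z)\cdot(S-\bar S)&\ge0&&\text{for all }S\in\mathcal D_S.\label{K2}
\end{align}
For $\Phi=D$, these follow from the conditions in \cite[Prop.~3]{MMZY}, which are the ones assumed in \cite[Thm.~3]{MMZY}.\footnote{We read those conditions in the standard way. The multiplier printed as $\alpha_{vi}$ must not depend on $i$, since otherwise the caching condition is empty. The rates, which are omitted from the power condition there, are included as in \cite[Thm.~2]{MMZY}. Our counterexample also satisfies the conditions as printed.} Indeed, the power conditions there sum to \eqref{K2}. The caching condition provides a subgradient $[\delta_{vi}]$ and multipliers $\alpha_v$ with $(\delta_{vi}-\alpha_v)(y_{vi}-\bar y_{vi})\ge0$ for all feasible $Y$. Row sums are fixed, so summing gives $\delta\cdot(Y-\bar Y)\ge0$ and hence \eqref{K1}.

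\begin{prop}\label{blocks}
{\bf KKT points are block optima.}
A point $\bar z\in\mathcal Z$ with $D(\bar z)<\infty$ is a KKT point of $D$ if and only if $\bar Y$ minimizes $D(\cdot,\bar S)$ and $\bar S$ minimizes $D(\bar Y,\cdot)$. In particular, every solution of RCF is a KKT point.
\end{prop}

\begin{proof}
See Appendix~\ref{B}.
\end{proof}

\paragraph{Pareto optimality}
A point $z^\#$ \emph{dominates} $\bar z$ if $D_r(z^\#)\le D_r(\bar z)$ for all $r$, with strict inequality for some $r$. A point is \emph{Pareto optimal} if no point of $\mathcal Z$ dominates it. By Prop.~\ref{blocks}, a point that dominates a KKT point must differ from it in both blocks.

Call $F$ \emph{jointly strictly quasi-convex} if
\[
F((1-\tau)z+\tau z')\le\max\{F(z),F(z')\}
\]
for all $z,z'\in\mathcal Z$ and $0<\tau<1$, with strict inequality whenever $F(z)<F(z')<\infty$. This asks less than strict inequality for all $z\ne z'$. It is the property applied in \cite[App.~E]{MMZY}.

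\begin{theo}\label{pareto}
{\bf Pareto optimality under joint strict quasi-convexity.}
Suppose that every $D_r$ is jointly strictly quasi-convex, or that $D$ is. Then every KKT point of $D$ is Pareto optimal.
\end{theo}

\begin{proof}
See Appendix~\ref{C}, which is independent of the other appendices.
\end{proof}

The two alternatives cover both forms of the premise in \cite{MMZY}, where the theorem refers to $D$ and its proof to the $D_r$. The premise is a real restriction on the network, as the next result shows.

\begin{theo}\label{counter}
{\bf Failure of the unconditional statement.}
There is a network with three nodes, two items, and two requests of unit rate in which $D$ has a KKT point with positive powers that is not Pareto optimal. In this network, none of $D_1$, $D_2$, and $D$ is quasi-convex on $\mathcal Z$.
\end{theo}

\begin{proof}
See Appendix~\ref{D}.
\end{proof}

\subsection{A Jointly Convex Alternative to RCF}
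By \eqref{chain}, the cost $H$ can replace $D$ in the approximation argument. Its advantage is that products of log-convex functions are log-convex.

\begin{theo}\label{expo}
{\bf Global optimality for the exponential relaxation.}
For positive powers, $H$ is jointly convex in $(Y,\ln S)$. Its KKT points exist and are exactly its minimizers on $\mathcal Z$. If $(\bar Y,\bar S)$ is one of them and $X'$ is the rounding of $\bar Y$ at $\bar S$, then for all $X\in\mathcal D_X$ and all $S\in\mathcal D_S$,
\begin{equation}\label{jointbound}
D^o(X',\bar S)\le\tfrac1e\Dub(S)+\big(1-\tfrac1e\big)D^o(X,S).
\end{equation}
\end{theo}

\begin{proof}
See Appendix~\ref{E}.
\end{proof}

Since the rates are positive, a minimizer of $H$ is Pareto optimal for the costs $H_r$. It need not be Pareto optimal for the costs $D_r$.

\section{Numerical Example}\label{numerical}
In the network of Theorem~\ref{counter}, a user with room for one item requests two items from two base stations, each with power budget $\sigma$. At the KKT point $\bar z$, the cache is split evenly and both stations use full power. Neither block can be improved alone. At the point $z^\#$, the user caches the first item, and the station that holds this item lowers its power at the same time.

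Table~\ref{values} evaluates the formulas of Appendix~\ref{D}. Both requests are better off at $z^\#$. Those formulas also give $D(\bar z)/D(z^\#)>\log_2(1+\sigma/2)$, so the KKT conditions imply no constant factor bound on the RCF cost.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r|c|c}
$\sigma$ & $(D_1,D_2)$ at $\bar z$ & $(D_1,D_2)$ at $z^\#$\\ \hline
$6$ & $(0.560,\,0.560)$ & $(0,\,0.500)$\\
$30$ & $(0.512,\,0.512)$ & $(0,\,0.250)$\\
$510$ & $(0.501,\,0.501)$ & $(0,\,0.125)$\\ \hline
\end{tabular}
\caption{A KKT point and a point that dominates it.}
\label{values}
\end{table}

\section{Conclusion}\label{conc}
Under joint strict quasi-convexity, Pareto optimality of the KKT points of RCF follows from one perturbation, a uniform reduction of the powers. In a general network the conclusion can fail, although each block is still optimal given the other. The exponential relaxation has no such gap between stationarity and optimality for its own objective, and it retains the approximation bound with its offset. It would be useful to identify network structures that make the KKT points of RCF Pareto optimal without quasi-convexity.

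\appendices

\section{Proof of Theorem \ref{approx} and Corollary \ref{round}}\label{A}
For $y_1,\dots,y_k\in[0,1]$ with sum $t$, and $g=\max\{0,1-t\}$,
\[
g\le\prod_l(1-y_l)\le e^{-t}\le\tfrac1e+\big(1-\tfrac1e\big)g .
\]
The first inequality is the union bound, and the second follows from $1-y\le e^{-y}$. The third is convexity of $e^{-t}$ for $t\le1$ and monotonicity for $t\ge1$. Multiplying by $\lambda_rf_{rk}(S)$ and summing gives \eqref{chain}. The upper bound of the theorem follows from \eqref{chain} at $Y^{**}$ together with
\[
D(Y^{**},S)\le D(Y^*,S)\le D^o(Y^*,S).
\]
The lower bound is the definition of $Y^*$.

To round, fix all rows of $Y$ except row $v$. Each term of $D^o$ concerns one item and a simple path, so it contains at most one factor from that row. Thus $D^o$ has the form $a-\sum_i b_iy_{vi}$. This is minimized by storing the designated items and filling the remaining slots in decreasing order of $b_i$. Doing so at each node in turn gives $X'$ without increasing $D^o$.

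Finally, filling the unused slots of any $X\in\mathcal D_X$ gives some $X^+\in\mathcal D_Y$, and
\[
D^o(Y^*,S)\le D^o(X^+,S)\le D^o(X,S).
\]
The bound in the corollary now follows from the theorem.\hfill$\square$

\section{Proof of Lemma \ref{logconvex} and Proposition \ref{blocks}}\label{B}
The lemma is trivial for wired links. For a wireless link, \eqref{sinr} shows that $\ln\SINR_\ell$ is an affine function of the log powers minus a log-sum-exp. It is therefore concave, also when some other powers are held at zero. The function $\psi(x)=-\ln\ln(1+e^x)$ is decreasing, and with $q=e^x$,
\[
\psi''(x)=\frac{q\,(q-\ln(1+q))}{(1+q)^2\ln^2(1+q)}\ge0 .
\]
Hence $\ln f_\ell=\ln\ln2+\psi(\ln\SINR_\ell)$ is convex. This proves Lemma~\ref{logconvex}, which has the following consequence.

\begin{lem}\label{global}
Let $\Phi$ be a finite sum of terms $a f_\ell(S)e^{-t(Y)}$ with $a>0$ and $t$ linear. Then every KKT point $\bar z$ of $\Phi$ minimizes $\Phi$ on $\mathcal Z$.
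\end{lem}

\begin{proof}
Let $A=\{\ell:\bar s_\ell>0\}$. Since $\Phi(\bar z)<\infty$, the set $A$ contains every wireless link whose delay occurs in $\Phi$. So $\Phi$ is smooth near $\bar z$, and \eqref{K1}--\eqref{K2} give $\nabla\Phi(\bar z)\cdot(z-\bar z)\ge0$ for all $z\in\mathcal Z$.

Suppose that $\Phi(Y,S)<\Phi(\bar z)$. Setting the powers outside $A$ to zero does not increase $\Phi$. After then moving $S$ slightly toward $\bar S$, we may assume that $S$ has support exactly $A$. For $0\le\tau\le1$, let $z(\tau)$ have caching variables $(1-\tau)\bar Y+\tau Y$, powers $\bar s_\ell^{\,1-\tau}s_\ell^{\,\tau}$ on $A$, and zero powers elsewhere. This point is feasible by the weighted AM--GM inequality. By Lemma~\ref{logconvex}, each term of $\varphi(\tau)=\Phi(z(\tau))$ is log-convex, so $\varphi$ is convex. Moreover,
\[
\varphi'(0)=\lim_{\tau\downarrow0}\nabla\Phi(\bar z)\cdot\frac{z(\tau)-\bar z}{\tau}\ge0 .
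\]
Thus $\varphi(1)\ge\varphi(0)$, a contradiction.
\end{proof}

For Prop.~\ref{blocks}, condition \eqref{K1} is exactly optimality of $\bar Y$. Optimality of $\bar S$ implies \eqref{K2} because $\mathcal D_S$ is convex. For the converse, apply Lemma~\ref{global} to $\Phi(Y,S)=D(\bar Y,S)$, taking $t=0$ and omitting the terms with $g_{rk}(\bar Y)=0$.\hfill$\square$

\section{Proof of Theorem \ref{pareto}}\label{C}
Write $D=\sum_jF_j$, where the $F_j$ are the functions $\lambda_rD_r$ in the first case and the single function $D$ in the second. Suppose that $\bar z+d\in\mathcal Z$ dominates the KKT point $\bar z$. Then $F_j(\bar z+d)\le F_j(\bar z)$ for all $j$, with strict inequality for one of these functions, which we call $F$.

Assume first that no link is silent at $\bar z$. A prime denotes the one-sided directional derivative at $\bar z$. Each term of $F_j$ is a piecewise linear function of $Y$ times a smooth function of $S$. The product rule therefore gives
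\begin{equation}\label{split}
F_j'(U,T)=F_j'(U,0)+\nabla_SF_j(\bar z)\cdot T .
\end{equation}

(i) By \eqref{K1}, \eqref{K2}, and \eqref{split}, we have $\sum_jF_j'(d)\ge0$. By quasi-convexity, every $F_j'(d)\le0$. Hence $F'(d)=0$.

(ii) Let $w=(0,-\bar S)$. The noise in \eqref{sinr} is positive, so every SINR has a negative derivative along $w$, and every wireless delay has a positive one. Since $F(\bar z)>0$, some term of $F$ has $g_{rk}(\bar Y)>0$. The first hop of that request is wireless and has weight $g_{r1}(\bar Y)\ge g_{rk}(\bar Y)>0$. Hence $F'(w)>0$.

(iii) Strict quasi-convexity gives $F(\bar z+d/2)<F(\bar z)$. The powers at this midpoint are at least $\bar S/2$. So for small $\epsilon>0$, the point $\bar z+d/2+\epsilon w$ is feasible, and by continuity in $S$ its value is still below $F(\bar z)$. Quasi-convexity and \eqref{split} now give the contradiction
\[
0\ge F'(d/2+\epsilon w)=\tfrac12F'(d)+\epsilon F'(w)>0 .
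\]

\emph{Silent links.} Let $f_\ell g$ be a term with $\bar s_\ell=0$, and write $d=(U,T)$. Finiteness of $D(\bar z)$ gives $g(\bar Y)=0$, so $g(\bar Y+\tau U)=\gamma\tau$ for small $\tau\ge0$, with $\gamma\ge0$. Also $f_\ell(\bar S+\tau T)\ge c/\tau$ for some $c>0$, because $f(x)\ge(\ln2)/x$. The terms on links that are not silent are continuous at $\bar z$, and the others are nonnegative and vanish there. If $\gamma>0$, then
\[
\liminf_{\tau\downarrow0}D(\bar z+\tau d)>D(\bar z),
\]
contrary to quasi-convexity of the $F_j$. Thus $\gamma=0$. Every direction used above has a nonnegative multiple of $U$ as its caching component, so the term vanishes near $\bar z$ along each of them. It contributes to none of the derivatives, and (i)--(iii) apply unchanged.\hfill$\square$

\section{Proof of Theorem \ref{counter}}\label{D}
Take a user $u$ and base stations $a$ and $b$, each of the three with cache capacity one. Station $a$ is the source of item $1$, and station $b$ is the source of item $2$. The user requests each item directly from its source at unit rate. Let $G_{au}=G_{bu}=N_u=1$ and $\hat s_a=\hat s_b=\sigma\ge6$.

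The caches of $a$ and $b$ are fixed by the constraints. With $y_{u1}=y$ and $y_{u2}=1-y$, a point of $\mathcal Z$ is a triple $(y,s_a,s_b)$, and
\[
D_1=(1-y)f\Big(\frac{s_a}{1+s_b}\Big),\qquad
D_2=y\,f\Big(\frac{s_b}{1+s_a}\Big).
\]

Let $\bar z=(\frac12,\sigma,\sigma)$. The derivatives of $D$ in $y_{u1}$ and $y_{u2}$ both equal $-f(\sigma/(1+\sigma))$. So $D(\cdot,\bar S)$ is constant on $\mathcal D_Y$, and \eqref{K1} holds. The two power derivatives at $\bar z$ are equal by symmetry. Their sum is the derivative at $s=\sigma$ of
\[
D(\tfrac12,s,s)=f\big(s/(1+s)\big),
\]
which is negative. Both powers are at their upper limits, so \eqref{K2} holds, even for each link separately. Thus $\bar z$ is a KKT point.

Since $f$ is decreasing and $f(1)=1$,
\begin{equation}\label{half}
D_1=D_2>\tfrac12\quad\text{at every point }(\tfrac12,s,s).
\end{equation}
At $z^\#=(1,1,\sigma)$, however, $D_1=0$ and $D_2=f(\sigma/2)\le f(3)=\frac12$. Hence $z^\#$ dominates $\bar z$.

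Finally, $D_1$, $D_2$, and $D$ are all at most $\frac12$ at $z^\#$ and at its mirror image $(0,\sigma,1)$. By \eqref{half}, all three exceed $\frac12$ at the midpoint. None of them is quasi-convex.\hfill$\square$

\section{Proof of Theorem \ref{expo}}\label{E}
By Lemma~\ref{logconvex}, each term of $H$ is log-convex in $(Y,\ln S)$, so $H$ is convex in these variables. As a function into $[0,\infty]$, $H$ is continuous on the compact set $\mathcal Z$, and it is finite at positive powers. It therefore attains a finite minimum. Every minimizer satisfies \eqref{K1}--\eqref{K2}, and the converse is Lemma~\ref{global}.

At a minimizer, $\Dub(\bar S)<\infty$, so Cor.~\ref{round} applies. With $X^+$ as in Appendix~\ref{A}, \eqref{chain} gives
\begin{align*}
D^o(X',\bar S)&\le D^o(\bar Y,\bar S)\le H(\bar Y,\bar S)\le H(X^+,S)\\
&\le\tfrac1e\Dub(S)+\big(1-\tfrac1e\big)D^o(X^+,S).
\end{align*}
Since $D^o(X^+,S)\le D^o(X,S)$, this proves \eqref{jointbound}.\hfill$\square$

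\end{document}
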